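\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\hD}{\hat\Delta}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries The $\sqrt n$ Limit on the Number of Regressors for Huber, Hampel and Tukey M-Estimators in Censored Regression under Endogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shukla, Dhar and Shalabh study a class of two-stage M-estimators for censored regression with an endogenous regressor, and give a normal limit when the number $p$ of regressors is fixed. We find how fast $p$ may grow with the sample size $n$. We take a loss whose derivative is Lipschitz, piecewise smooth and constant beyond the tuning threshold. This covers the Huber, Hampel and Tukey losses, but not the absolute loss. We assume independent errors with a smooth symmetric unimodal density, one strong instrument, and well-conditioned sub-Gaussian regressors whose index has a regular conditional density near the threshold. For $p\le n^{2/3-\kappa}$ with $\kappa>0$, each linear contrast of a global minimiser equals its usual linear approximation plus an explicit bias of order at most $p/n$, up to $o_P(p/n+n^{-1/2})$. The fixed-dimension limit therefore holds when $p=o(\sqrt n)$. If the first-stage error has a positive continuous density, this condition is also necessary within that range, for every such loss and every such design. With Gaussian regressors the bias inflates all slopes, including the causal effect, by a common factor that we give in closed form. A half-sample jackknife restores the limit for $p\le n^{0.51}$.
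\end{abstract}

\section{Introduction}
This paper asks how many regressors a censored regression with an endogenous variable can contain before the normal approximation to its M-estimators fails. Consider household spending on a durable good. Many households spend nothing, so the outcome is censored at zero. Income is likely to be correlated with unobserved tastes, so an instrument is needed. The instrument is usually credible only after conditioning on region, occupation, family composition and similar characteristics. A few thousand observations may then come with sixty controls, and $p$ is comparable with $\sqrt n$.

Shukla, Dhar and Shalabh \cite{SDS} estimate such models by adding a first-stage residual to the regressors and minimising $\sum_i\rho(Y_i-\max(c,\hat X_i^\top\beta))$. Here $\rho$ is a robust loss and $c$ is a threshold matched to $\rho$. Their normal limit is for fixed $p$. The threshold protects the criterion from censoring, but it also lets the estimator decide which observations it fits. We compute the bias that this causes and show that it sets the limit on $p$.

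\subsection{Literature review}
The thresholded criterion comes from Powell \cite{Powell} for the absolute loss and from Lee \cite{Lee} for the Huber loss. Control functions were used in censored models by Smith and Blundell \cite{SB} and by Blundell and Powell \cite{BP}. Khan and Powell \cite{KP} discuss simulation evidence that Powell's estimator is biased in the direction opposite to least squares, and they respond by separating the selection of observations from their fitting. These papers keep $p$ fixed.

For uncensored regression with growing $p$, see Portnoy \cite{Portnoy85} and Mammen \cite{Mammen}. The general theory of He and Shao \cite{HS} treats convex criteria. In linear regression it gives normality under $p^2\log p/n\to0$ for smooth scores, and under $p^3\log^2p/n\to0$ for scores with jumps. The criterion considered here is not convex, and its score jumps at the threshold even when $\rho$ is smooth.

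In smooth problems, a bias that matters once $p$ reaches $\sqrt n$ is well known. Portnoy \cite{Portnoy88} found it in exponential families, and Cattaneo, Jansson and Ma \cite{CJM} in two-step estimation. The closest result to ours is that of Lin, Su, Mou, Ding and Wainwright \cite{Lin}. They identify the bias of Z-estimators for $p$ up to about $n^{2/3}$ and remove it by the jackknife, assuming an estimating function with three continuous derivatives. For discontinuous scores, second-order biases are available for quantile regression in fixed dimension \cite{FGW} and in panels \cite{CW}. We know of no earlier result that gives the bias, or the critical dimension, of a thresholded estimator with growing $p$.

\subsection{Contribution}
All results are under Assumptions \ref{a:loss}--\ref{a:index}. These require a Lipschitz, piecewise smooth $\rho'$ that is constant beyond $c$, smooth symmetric unimodal errors, a strong instrument, a well-conditioned sub-Gaussian design and a regular conditional density for the index. We also require $p\le n^{2/3-\kappa}$ for some $\kappa>0$.

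Theorem \ref{t:exp} expands every global minimiser to second order and gives its bias explicitly. Despite the jump in the score, it reaches the same exponent $2/3$ as the smooth theory of \cite{Lin}. Theorem \ref{t:sharp} deduces that the limit in \cite{SDS} extends to $p=o(\sqrt n)$, with no logarithmic loss. Under a mild nondegeneracy condition it extends no further, and the failure occurs for each admissible loss and design.

Theorem \ref{t:gauss} shows that with Gaussian regressors the slopes are multiplied, to leading order, by
\[
1+\frac pn\cdot\frac{\sigma_\psi^2}{2\,\PP(m>c)}
\left\{\frac1{\var(m\mid m>c)}-\frac1{\var(m)}\right\}.
\]
Here $m$ is the true index and $\sigma_\psi^2$ is the usual variance factor of the loss. This multiplier exceeds one, which is the direction reported in \cite{KP} for the absolute loss. Theorem \ref{t:jack} shows that the barrier is due to the estimators, since a jackknife crosses it in the same model.

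\subsection{Mathematical Challenges}
Take $p\ge\sqrt n$. Empirical process bounds linearise the estimator with an error of order $(p/n)^{3/4}$, which is larger than the bias. The leave-one-out method of \cite{EK} is sharper, but it inverts a Hessian, and our criterion has a convex or concave kink for each observation. Uniform bounds allow these kinks to move the minimiser by about $p/n$, which is the size of the effect to be computed.

We therefore work with the minimum \emph{value} of the criterion. We move the observations near the threshold slightly and show that this value barely changes. The reason is a cancellation: on average, the prediction loss on a new observation equals the gain from fitting it. We cannot compute the response of the minimiser to one observation, but a H\'ajek projection \cite{Hajek} gives its conditional mean, and this suffices. (That roughness leaves a mean response unchanged is familiar in physics as statistical tilt symmetry.) Fluctuations are controlled by a martingale argument of Efron--Stein type \cite{ES}. Comparing the two minimum values yields an approximate estimating equation that is Lipschitz in the parameter and can be expanded.

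\subsection{Organisation of the Paper}
Section \ref{s:model} defines the model and the estimator. Section \ref{s:asym} states the assumptions and the general results. Section \ref{s:ill} applies them to particular losses and designs, and Section \ref{s:conc} concludes. Appendix \ref{s:app} contains the proofs.

\section{Model Description and Estimation Procedure}\label{s:model}
\subsection{The Model}
Let $\tilde X\in\R^{p-2}$ be the exogenous regressors, with first coordinate $1$. Let $Z_1$ be a scalar instrument and $Z=(\tilde X^\top,Z_1)^\top$. We observe $n$ independent copies of $(Y,W,Z)$, where
\begin{equation}
W=Z^\top\delta_0+\vartheta,\qquad
X=(\tilde X^\top,W,\vartheta)^\top\in\R^p,\qquad
Y=\max(0,X^\top\beta_0+\ve).
\end{equation}
As in \cite{SDS}, the variables $Z$, $\vartheta$ and $\ve$ are independent, $\E\vartheta=0$ and $\var\vartheta=\sigma_\vartheta^2>0$. Write $\beta_0=(\alpha_0^\top,\gamma_1,\gamma_2)^\top$, so that $\gamma_1$ is the causal coefficient and $\gamma_2$ measures endogeneity. The index is $m=X^\top\beta_0$. The dimension, the coefficients and the law of $Z$ may depend on $n$. The laws of $\ve$ and $\vartheta$ are fixed.

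\subsection{The Two-Stage M-Estimator}
Let $\hat\delta$ be the least squares estimator of $\delta_0$. Form $\hat X_i$ from $X_i$ by replacing $\vartheta_i$ with $W_i-Z_i^\top\hat\delta$. For a fixed loss $\rho$ and a fixed threshold $c>0$, let $\hat\beta$ be any measurable choice of
\begin{equation}\label{e:est}
\hat\beta\in\arg\min_{\|\beta\|\le K+1}\ \sum_{i=1}^n\rho\bigl(Y_i-\max(c,\hat X_i^\top\beta)\bigr),
\end{equation}
where $K$ is the constant in Assumption \ref{a:design} below.

\section{Asymptotic Properties}\label{s:asym}
\subsection{A Second-Order Expansion}
\begin{assumption}\label{a:loss}
$\rho(t)=\int_0^t\psi$, where $\psi$ is odd, Lipschitz, nonnegative on $[0,\infty)$, constant on $[c,\infty)$ and not identically zero. There is a finite symmetric set $D$ such that $\psi'$ exists and is Lipschitz on each component of $\R\setminus D$.
\end{assumption}

\begin{assumption}\label{a:err}
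The density $f$ of $\ve$ is even, strictly decreasing on $[0,\infty)$, and has a bounded second derivative.
\end{assumption}

No moments of $\ve$ are needed. These two assumptions give $C_\psi:=\E\psi'(\ve)=-\int\psi f'>0$. Put
\[
\sigma_\psi^2=\E\psi^2(\ve)/C_\psi^2,\qquad M=\E[\one(m>c)XX^\top],\qquad \Sigma_Z=\E ZZ^\top .
\]

\begin{assumption}\label{a:design}
For a constant $K$ not depending on $n$:
(i) $u^\top X$ has sub-Gaussian norm at most $K$ for all unit $u$;
(ii) $M\succeq K^{-1}I$;
(iii) $\|\beta_0\|\le K$ and $\|\delta_0\|\le K$;
(iv) the coefficient of $Z_1$ in $\delta_0$, and the sum $\gamma_1+\gamma_2$, are both at least $1/K$ in absolute value.
\end{assumption}

The linear map between $X$ and $(Z,\vartheta)$ is then bounded in both directions. In particular $Z=A^\top X$ for a matrix $A$ of bounded norm. Define
\begin{equation}\label{e:circ}
k=m-c,\qquad \omega=\frac{(0,\dots,0,1,1)^\top}{\gamma_1+\gamma_2},\qquad X^\circ=X-k\omega .
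\end{equation}
The vector $X^\circ$ is a function of $Z$. It is the value $X$ would take if $\vartheta$ put the index exactly at the threshold. Let $g(\cdot\mid Z)$ be the conditional density of $k$, which is a shifted and rescaled copy of the density of $\vartheta$.

\begin{assumption}\label{a:index}
$\vartheta$ has a bounded density. On $[-1/K,1/K]$ the function $g(\cdot\mid Z)$ is positive, and its logarithm is Lipschitz with a constant $H(Z)$ of sub-Gaussian norm at most $K$.
\end{assumption}

A Gaussian $\vartheta$ satisfies this for a suitable $K$. The influence function and the bias vector are
\begin{align}
\phi_i&=C_\psi^{-1}M^{-1}X_i\one(m_i>c)\psi(\ve_i)+\gamma_2A\Sigma_Z^{-1}Z_i\vartheta_i,\\
\mu&=-\frac{\sigma_\psi^2}{2}\,\E\bigl[g(0\mid Z)\,(X^{\circ\top}M^{-1}X^\circ)\,M^{-1}X^\circ\bigr].\label{e:mu}
\end{align}

\begin{theorem}\label{t:exp}
Let Assumptions \ref{a:loss}--\ref{a:index} hold, and let $p\le n^{2/3-\kappa}$ for a fixed $\kappa\in(0,1/6]$. Put $h=\max(p/n,\,n^{-1/2})$. For every bounded sequence of deterministic vectors $a\in\R^p$,
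\[
a^\top(\hat\beta-\beta_0)=\frac1n\sum_{i=1}^na^\top\phi_i+\frac{a^\top\mu}{n}+O_P(n^{-\kappa/9}h).
\]
\end{theorem}
\begin{proof}See Appendix \ref{s:main}.\end{proof}

\begin{remark}
The bias involves only the design at the threshold. It is present when $\gamma_2=0$, so it differs from the first-stage bias of \cite{CJM}. The loss enters only through $c$ and the positive factor $\sigma_\psi^2$.
\end{remark}

\subsection{The Range of Asymptotic Normality}
The covariance matrix of $\phi_i$ is
\[
V=\sigma_\psi^2M^{-1}+\gamma_2^2\sigma_\vartheta^2A\Sigma_Z^{-1}A^\top .
\]
This is the covariance in Theorem 3.2 of \cite{SDS}, whose two derivative matrices for the second stage equal $C_\psi M$ and $\gamma_2C_\psi MA$. For deterministic $a\ne0$ define
\[
t_n(a)=\sqrt n\,a^\top(\hat\beta-\beta_0)/\sqrt{a^\top Va}.
\]
For the lower bound, the regressors must not vanish at the threshold.

\begin{assumption}\label{a:nd}
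$\liminf_n p^{-1}\E[g(0\mid Z)\|X^\circ\|^2]>0$.
\end{assumption}

\begin{theorem}\label{t:sharp}
Assume the conditions of Theorem \ref{t:exp}.
\begin{enumerate}
\item[(i)] If $p=O(\sqrt n)$, then $t_n(a)-a^\top\mu/\sqrt{n\,a^\top Va}\xrightarrow{D}N(0,1)$ for every sequence $a$. If $p=o(\sqrt n)$, then $t_n(a)\xrightarrow{D}N(0,1)$.
\item[(ii)] Let Assumption \ref{a:nd} hold and put $\bar a=\E[X\one(m>c)]$. Then $t_n(\bar a)\xrightarrow{D}N(0,1)$ if and only if $p=o(\sqrt n)$. If $p/\sqrt n\to\infty$, then $t_n(\bar a)\to-\infty$ in probability.
\item[(iii)] Assumption \ref{a:nd} holds whenever $\vartheta$ has a continuous density that is positive on $\R$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{s:rest}.\end{proof}

\subsection{Removing the Bias}
For even $n$, let $\hat\beta^{(1)}$ and $\hat\beta^{(2)}$ be the two-stage estimators from the two halves of the sample. Quenouille's half-sample jackknife (see \cite{DJ}) is $\hat\beta^J=2\hat\beta-(\hat\beta^{(1)}+\hat\beta^{(2)})/2$.

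\begin{theorem}\label{t:jack}
Let Assumptions \ref{a:loss}--\ref{a:index} hold and let $p\le n^{0.51}$. Then, for every deterministic sequence $a\neq0$,
\[
\sqrt n\,a^\top(\hat\beta^J-\beta_0)/\sqrt{a^\top Va}\xrightarrow{D}N(0,1).
\]
\end{theorem}
\begin{proof}See Appendix \ref{s:rest}.\end{proof}

The exponent $0.51$ is not claimed to be optimal.

\section{Illustrations}\label{s:ill}
\subsection{Loss Functions}
Assumption \ref{a:loss} holds for the three losses of \cite{SDS}, with the thresholds used there and fixed tuning constants. The Huber score is piecewise linear and constant beyond $c=\lambda$. The Hampel score is piecewise linear and zero beyond $c=\lambda_3$. The Tukey score is a polynomial on $[-\lambda,\lambda]$ and zero beyond $c=\lambda$. Assumption \ref{a:err} covers normal, Student and Cauchy errors.

\subsection{Gaussian Regressors}
\begin{theorem}\label{t:gauss}
Assume the conditions of Theorem \ref{t:exp}, and let the nonconstant coordinates of $X$ be jointly Gaussian. Put
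\[
\iota=\frac{\sigma_\psi^2}{2\,\PP(m>c)}\left\{\frac1{\var(m\mid m>c)}-\frac1{\var(m)}\right\}.
\]
Then $\iota$ is bounded away from $0$ and $\infty$. For bounded $a$ with first coordinate zero,
\[
a^\top\hat\beta=\Bigl(1+\iota\frac pn\Bigr)a^\top\beta_0+\frac1n\sum_{i=1}^na^\top\phi_i+O_P(n^{-\kappa/9}h).
\]
\end{theorem}
\begin{proof}See Appendix \ref{s:rest}.\end{proof}

For example, $m\sim N(c,1)$ gives $\iota=2\sigma_\psi^2/(\pi-2)\approx1.75\,\sigma_\psi^2$. In the setting of the theorem, suppose that $|\gamma_1|$ stays away from zero and $p/\sqrt n\to\infty$. Then the Wald interval for $\gamma_1$ has coverage tending to zero, even when $V$ is known.

\subsection{A Design with Bounded Regressors}
The theory of \cite{SDS} assumes bounded regressors, and the failure also occurs in that case. Let $Z_1$ and the $p-3$ nonconstant coordinates of $\tilde X$ be independent random signs. Let $\vartheta$ be uniform on $[-2,2]$, and set $W=Z_1+\vartheta$ and $m=c+W+\vartheta$. The controls are thus irrelevant coin flips.

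Here $g(\cdot\mid Z)=1/8$ on $[-3,3]$. In the coordinates $(1,Z_1,k)$ followed by the controls, $M$ is block diagonal, with blocks
\[
M_3=\frac1{16}\begin{pmatrix}8&2&17\\2&8&8\\17&8&152/3\end{pmatrix}
\qquad\text{and}\qquad\tfrac12I_{p-3}.
\]
So Assumptions \ref{a:design}--\ref{a:nd} hold, and $X^{\circ\top}M^{-1}X^\circ=2p+O(1)$. The first block of $\E X^\circ$ is $(1,0,0)^\top$, and $M_3^{-1}(1,0,0)^\top=(2048,208,-720)^\top/285$. Since $Z_1=W-\vartheta$ and $k=W+\vartheta$, the coefficient of $W$ is the sum of the last two entries. By \eqref{e:mu}, the bias term of $\hat\gamma_1$ is
\[
\frac{64}{285}\,\sigma_\psi^2\,\frac pn+O(1/n).
\]

\section{Conclusion}\label{s:conc}
Under Assumptions \ref{a:loss}--\ref{a:nd} and within the range $p\le n^{2/3-\kappa}$, the normal approximation for the thresholded M-estimators holds for all contrasts exactly when $p=o(\sqrt n)$. The obstruction is an explicit bias generated at the threshold, and no loss satisfying Assumption \ref{a:loss} avoids it. The proof does not cover the absolute loss, data-driven tuning constants, or dimensions of order $n^{2/3}$ and above.

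\appendix
\section{Appendix}\label{s:app}
Throughout, $n$ is large, $C$ denotes constants that do not depend on $n$, and $\|\cdot\|$ is the Euclidean or operator norm. Put $\eta=n^{-\kappa/2}$. Since $n^{-1/2}\le h\le n^{-1/3-\kappa}$,
\begin{equation}\label{e:rates}
p\le nh,\qquad nh^2\ge1,\qquad h\le\eta^4,\qquad \sqrt p\,h\le\eta^3 .
\end{equation}

We write $U\prec s$, or $U=O_\prec(s)$, if $\|U\|_{L^q}\le C_{q,\epsilon}n^\epsilon s$ for all $q\ge1$ and $\epsilon>0$. This is the moment form of the stochastic domination notation of random matrix theory. It is preserved by products, by conditional expectations and by maxima of $n$ terms. If $U\prec s$ and $\PP(E)\le C\eta$, then $\E[\one_E|U|]\prec\eta s$. We write $\tilde O_P(s)$ for a term that is $O_P(n^\epsilon s)$ for every $\epsilon>0$.

An event is \emph{negligible} if its probability is smaller than every negative power of $n$. The variables in Appendices \ref{s:pre}--\ref{s:move} have all their $L^q$ norms bounded by a constant times a fixed power of $n$. Hence an inequality that holds off a negligible event may be used inside expectations and conditional expectations. The resulting error is smaller than every negative power of $n$ in each $L^q$, and we omit it.

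\subsection{Preliminary Results}\label{s:pre}
We first study the criterion with the true $X_i$. Put $O_i=(X_i,\ve_i)$ and $w_i(\Delta)=\max(-k_i,X_i^\top\Delta)$, and define
\begin{equation}\label{e:ell}
\ell_i(\Delta)=\rho(\ve_i-w_i(\Delta))-\rho(\ve_i-w_i(0))
=-\int_0^{X_i^\top\Delta}\one(k_i+t>0)\,\psi(\ve_i-t)\,dt .
\end{equation}
Let $Q=\sum_i\ell_i$. If observation $i$ is censored and $t\ge c$, then $Y_i-t$ and $m_i+\ve_i-t$ both lie in $(-\infty,-c]$, where $\psi$ is constant. Therefore
\begin{equation}\label{e:uncens}
\sum_i\rho\bigl(Y_i-\max(c,X_i^\top\beta)\bigr)-Q(\beta-\beta_0)\quad\text{does not depend on }\beta .
\end{equation}
Define
\[
S(\Delta)=\sum_i\one(k_i+X_i^\top\Delta>0)\psi(\ve_i-X_i^\top\Delta)X_i,
\qquad J=C_\psi M,\qquad L=(nJ)^{-1}S(0).
\]
By \eqref{e:ell},
\begin{equation}\label{e:ftc}
Q(\Delta+y)-Q(\Delta)=-\int_0^1y^\top S(\Delta+ty)\,dt .
\end{equation}

Call a law of $(X,\ve)$ \emph{admissible} if $\ve\sim f$ is independent of $X$, and the law of $X$ has density in $[1/2,2]$ with respect to the true one. Appendices \ref{s:pre} and \ref{s:gain} hold uniformly over admissible laws, with $M$ computed under the law in question. The results of Appendix \ref{s:pre} also hold for $n-1$ observations.

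Let $\B=\{\|\Delta\|\le r_0\}$, where the constant $r_0\le1/2$ is small enough that $|\omega^\top\Delta|\le1/2$ on $\B$. Write $\one_\Delta=\one(k+X^\top\Delta>0)$. By \eqref{e:circ},
\[
k+X^\top\Delta=(1+\omega^\top\Delta)(k-k^*_\Delta),\qquad
k^*_\Delta=-X^{\circ\top}\Delta/(1+\omega^\top\Delta).
\]
Given $Z$, the density of $k$ is bounded, and $\one_\Delta\ne\one_{\Delta'}$ only for $k$ between $k_\Delta^*$ and $k^*_{\Delta'}$. Since $X^\circ$ is sub-Gaussian, for $\Delta,\Delta'\in\B$ and unit $u,u'$ we obtain
\begin{equation}\label{e:switch}
\begin{gathered}
\PP(|k+X^\top\Delta|\le t\mid Z)\le Ct,\qquad
\E[\one(|k|<2\eta)(u^\top X)^2]\le C\eta,\\
\E\bigl[|\one_\Delta-\one_{\Delta'}|(1+|u^\top X|)(1+|u'^\top X|)\bigr]\le C\|\Delta-\Delta'\|.
\end{gathered}
\end{equation}

Next, let $\bar\psi(t)=\E\psi(\ve-t)=\int_0^\infty\psi(x)\{f(x+t)-f(x-t)\}\,dx$. Its derivative $-\int\psi'(x)f(x+t)\,dx$ is even and bounded, and has a bounded second derivative. Hence
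\begin{equation}\label{e:psibar}
\bar\psi(0)=0,\qquad t\bar\psi(t)\le0,\qquad|\bar\psi'(t)+C_\psi|\le C\min(t^2,1).
\end{equation}

We use Bernstein's inequality in the following form \cite[Theorem 2.10]{BLM}. If the $\xi_i$ are i.i.d.\ and $\E|\xi|^j\le j!\,s\,d^j$ for all $j\ge2$, then
\[
\PP\Bigl(\Bigl|\sum_{i\le n}(\xi_i-\E\xi)\Bigr|>2d\sqrt{nsx}+dx\Bigr)\le2e^{-x}.
\]

\begin{lemma}\label{l:unif}
(i) Consider at most $n^{Cp}$ functions $\xi$ of one observation. Suppose each satisfies $|\xi|\le\Omega|U|$, where $U$ has sub-exponential norm at most $C$, $0\le\Omega\le C$, and $\E\Omega\le Cs$ for some $s=s(\xi)\ge1/n$. Then $\E|\xi|\le Cs\log n$, and off one negligible event all of them satisfy
\[
\Bigl|\sum_i(\xi_i-\E\xi)\Bigr|\le Cn(\sqrt{sh}+h)\log^3n .
\]
(ii) With suprema over unit $u$ and $\Delta\in\B$,
\begin{equation}\label{e:count}
\begin{gathered}
\|S(0)\|\prec n\sqrt h,\qquad\sup\sum_i|u^\top X_i|\prec n,\\
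\sup\sum_i\one(|k_i+X_i^\top\Delta|\le h)\,|u^\top X_i|\prec nh .
\end{gathered}
\end{equation}
(iii) There is $\Xi\prec1$ such that, whenever $\Delta$ and $\Delta+y$ lie in $\B$,
\begin{equation}\label{e:incr}
\|S(\Delta+y)-S(\Delta)+nJy\|\le Cn(\|\Delta\|+\|y\|)\|y\|+\Xi n(\sqrt{h\|y\|}+h).
\end{equation}
\end{lemma}

\begin{proof}
(i) Split at $|U|=C\log n$ and use the Cauchy--Schwarz inequality on the tail. This gives $\E|\xi|^j\le j!\,s\,(C\log n)^j$ for $j\ge1$. Apply Bernstein's inequality with $x=nh\log^2n$ and take a union bound.

(ii) Take nets of mesh $n^{-4}$ in $\B$ and in the unit sphere. They have at most $n^{Cp}$ points, and $\max_i\|X_i\|\le n$ off a negligible event. The first two bounds follow from (i) with $s=1$. For the third, use $\Omega=\one(|k+X^\top\Delta|\le2h)$ and $s=h$ at the net points.

(iii) For net points $\Delta$, $\Delta+y$ and $u$, apply (i) to the summands of $u^\top\{S(\Delta+y)-S(\Delta)\}$, with $U=u^\top X$. By \eqref{e:switch} we may take $s=\|y\|+h$. Moving to the nearest net point changes only indicators counted in the last bound of \eqref{e:count}, so it changes $S$ by $O_\prec(nh)$. This accounts for the last term in \eqref{e:incr}.

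For the mean, $\E S(\Delta)=n\E[\one_\Delta\bar\psi(X^\top\Delta)X]$. By \eqref{e:psibar},
\begin{multline*}
|\one_{\Delta+y}\bar\psi(X^\top(\Delta+y))-\one_\Delta\bar\psi(X^\top\Delta)+C_\psi\one_0X^\top y|\\
\le C|\one_{\Delta+y}-\one_\Delta||X^\top\Delta|
+C|X^\top y|\bigl(|\one_{\Delta+y}-\one_0|+|X^\top\Delta|+|X^\top y|\bigr).
\end{multline*}
Multiply by $|u^\top X|$ and use \eqref{e:switch}. Thus $\E S$ satisfies \eqref{e:incr} with $\Xi=0$.
\end{proof}

\begin{lemma}\label{l:local}
If the constant $r_0$ is small enough, the following hold uniformly over the minimisers $\hD$ of $Q$ on $\B$.
\begin{enumerate}
\item[(i)] Off a negligible event, $Q(\Delta)>Q(0)$ whenever $r_0\le\|\Delta\|\le2K+2$.
\item[(ii)] $\|\hD\|\prec h^{1/2}$ and $\|\hD-L\|\prec h^{3/4}$.
\item[(iii)] There is $\Xi\prec1$ such that, for every $\Lambda$ and every $\Lambda$-Lipschitz function $P$ on $\B$, each minimiser of $Q+P$ on $\B$ is within $\Xi h+C\Lambda/n$ of $\hD$.
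\item[(iv)] For deterministic symmetric $G$, we have $\E|\hD^\top G\hD-\sigma_\psi^2\tr(GM^{-1})/n|\prec\|G\|h^{5/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Insert \eqref{e:incr} in \eqref{e:ftc} and use Young's inequality. For small $r_0$ and a new $\Xi\prec1$,
\begin{equation}\label{e:quad}
\bigl|Q(\Delta+y)-Q(\Delta)+y^\top S(\Delta)-\tfrac n2y^\top Jy\bigr|\le\tfrac n4y^\top Jy+\Xi nh^2 .
\end{equation}

(i) The same calculation for $\E Q$ gives $\E Q(\Delta)\ge n/C$ when $\|\Delta\|=r_0$. By \eqref{e:ell} and \eqref{e:psibar}, $\E Q$ is nondecreasing along rays from $0$. Also $|\ell_i(\Delta)|\le C|X_i^\top\Delta|$, and $\ell_i$ is $C\|X_i\|$-Lipschitz. So Lemma \ref{l:unif}(i) on a net gives $\sup_{\|\Delta\|\le2K+2}|Q-\E Q|\prec n\sqrt h$. Since $Q(0)=0$, (i) follows.

(ii) Use \eqref{e:quad} with $\Delta=0$ and $y=\hD$, together with $Q(\hD)\le0$ and $\|S(0)\|\prec n\sqrt h$. This gives $\|\hD\|\prec\sqrt h$. Off a negligible event we may therefore use \eqref{e:quad} at $\hD$, with $y$ of length $h$ in the direction of $S(\hD)$. Minimality gives $\|S(\hD)\|\prec nh$. Now \eqref{e:incr} with $\Delta=0$ and $y=\hD$ gives the second bound.

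(iii) If $\hD+y$ minimises $Q+P$, then \eqref{e:quad} gives
\[
\Lambda\|y\|\ge Q(\hD+y)-Q(\hD)\ge n\|y\|^2/C-\|S(\hD)\|\|y\|-\Xi nh^2 .
\]
Solve for $\|y\|$.

(iv) By (ii), replacing $\hD$ by $L$ costs $O_\prec(\|G\|h^{5/4})$. The vector $L$ is an average of i.i.d.\ centred sub-Gaussian vectors with covariance $\sigma_\psi^2M^{-1}$. So $L^\top GL$ has the stated mean. Its variance is at most $C\|G\|^2(p^2/n^3+p/n^2)\le C\|G\|^2h^3$.
\end{proof}

\subsection{The Gain from Fitting One Observation}\label{s:gain}
In this subsection and the next, $\hD$ and $\hD^{-i}$ are the lexicographically first minimisers on $\B$ of $Q$ and of $Q^{-i}=Q-\ell_i$. Let $F$ and $F^{-i}$ be the minimum values. Define the gain $T_i\ge0$ by
\begin{equation}\label{e:gain}
F=F^{-i}+\ell_i(\hD^{-i})-T_i .
\end{equation}
By independence, $X_i^\top\hD^{-i}\prec\sqrt h$. Lemma \ref{l:local}(iii), applied to $Q^{-i}$ with $P=\ell_i$, gives $\|\hD-\hD^{-i}\|\prec h$. Since $\|X_i\|\prec\sqrt p$, \eqref{e:rates} yields
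\begin{equation}\label{e:fitted}
|X_i^\top\hD^{-i}|+|X_i^\top\hD|\prec\eta^2 .
\end{equation}
This bound is uniform over the value of $\ve_i$ and over all minimisers of $Q$.

Let $I=\{i:|k_i|<2\eta\}$ index the observations in a strip around the threshold. Let $\F_0$ be generated by $I$ and $(O_i)_{i\notin I}$, and let $\F_i$ be generated by $\F_0$ and $O_1,\dots,O_i$. Given $\F_0$, the observations in $I$ are i.i.d., and their errors have density $f$ and are independent of their regressors.

\begin{lemma}\label{l:gain}
Put $q_i=X_i^\top J^{-1}X_i/n$. Then
\begin{enumerate}
\item[(i)] $\sum_i\E[\one_{i\in I}\,\E(T_i\mid\F_i)^2]\prec n\eta h^2$ and $\E[\one_{1\in I}T_1]\prec\eta h$;
\item[(ii)] $\E\bigl[\one(\eta\le|k_1|<2\eta)\,\bigl|\E(T_1\mid\F_0,X_1)-\tfrac12\E\psi^2(\ve)\,q_1\one(k_1>0)\bigr|\bigr]\prec\eta^{3/2}h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and work on $\{i\in I\}$. Let $\hD(u)$ and $T(u)$ be the values of $\hD$ and $T_i$ when $\ve_i$ is replaced by $u\in\R$. Put
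\[
t(u)=X_i^\top(\hD(u)-\hD^{-i}),\qquad w(u)=w_i(\hD(u)),\qquad w^-=w_i(\hD^{-i}).
\]
By \eqref{e:fitted}, off a negligible event that does not involve $\ve_i$, we have $|X_i^\top\hD^{-i}|<\eta$ and $|X_i^\top\hD(u)|<\eta$ for all $u$. Then $|w^-|<2\eta$ and $|w(u)|<2\eta$.

\medskip\noindent\textbf{Step 1: The sign of the response.}
Suppose that $u\ge2\eta$ and $t(u)<0$. Then $u-w(u)\ge u-w^-\ge0$, so $\ell_i(\hD(u))\ge\ell_i(\hD^{-i})$. Also $Q^{-i}(\hD(u))\ge Q^{-i}(\hD^{-i})$. Since $\hD(u)$ minimises the sum, both are equalities. Both points then minimise both criteria, so they coincide by the lexicographic rule. This contradicts $t(u)<0$.

In the same way, $t(u)\le0$ for $u\le-2\eta$. Hence, on $\mathcal U=[2\eta,c+1]$,
\begin{equation}\label{e:tau}
\tau(u):=X_i^\top\{\hD(u)-\hD(-u)\}=|t(u)|+|t(-u)| .
\end{equation}

\medskip\noindent\textbf{Step 2: The gain in terms of the response.}
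By definition,
\begin{equation}\label{e:Tmax}
T(u)=\max_{\Delta\in\B}\bigl\{\rho(u-w^-)-\rho(u-w_i(\Delta))-(Q^{-i}(\Delta)-F^{-i})\bigr\},
\end{equation}
and the maximum is attained at $\hD(u)$. Thus $T(u)\le C|t(u)|$. The function $T$ is Lipschitz, and the function in braces with $\Delta=\hD(u)$ touches it from below at $u$. Therefore
\begin{equation}\label{e:env}
T'(u)=\psi(u-w^-)-\psi(u-w(u))\quad\text{for almost every }u .
\end{equation}
In particular $|T'(u)|\le C|t(u)|$, and $T'(u)=0$ for $|u|>c+1$.

Fix a compact interval $\mathcal U_0\subset(0,c+1)$ of positive length, in a neighbourhood of which $\psi\ge\psi_0>0$. Let $|u|\le2\eta$ and $N=Q^{-i}(\hD(u))-F^{-i}\ge0$. Since $|\psi(x)|\le C|x|$,
\[
T(u)\le C\eta|w(u)-w^-|-N\le(C\eta/\psi_0)\bigl(\psi_0|w(u)-w^-|-N\bigr).
\]
Take $u'\in\mathcal U_0$. Insert $\hD(u)$ in \eqref{e:Tmax} at $u'$ if $w(u)\ge w^-$, and at $-u'$ otherwise. This shows that the last bracket is at most $T(u')+T(-u')\le C\tau(u')$. Averaging over $u'$, and then integrating \eqref{e:env}, we get
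\begin{equation}\label{e:Tsup}
\sup_{|u|\le2\eta}T(u)\le C\eta\int_{\mathcal U}\tau,\qquad\sup_{u\in\R}T(u)\le C\int_{\mathcal U}\tau .
\end{equation}

\medskip\noindent\textbf{Step 3: Proof of (i).}
Let $d_i=\E(\hD\mid\F_i)-\E(\hD\mid\F_{i-1})$, and let $d_i(u)$ be its value at $\ve_i=u$. By the definition of $\tau$,
\begin{equation}\label{e:taumean}
\E(\tau(u)\mid\F_i)=X_i^\top\{d_i(u)-d_i(-u)\}.
\end{equation}
The density $f$ is bounded below on $[-c-1,c+1]$. So \eqref{e:Tsup} gives, on $\{i\in I\}$,
\[
\E(T_i\mid\F_i)^2\le C\|X_i\|^2\int\|d_i(u)\|^2f(u)\,du .
\]
We have $\|X_i\|^2\prec p$, and the $d_i$ are bounded and orthogonal. Hence the sum in (i) is $\prec p\,\E\|\hD-\E(\hD\mid\F_0)\|^2$.

Put $R=\hD-L$. By \eqref{e:switch}, $\E\|L-\E(L\mid\F_0)\|^2\le C\eta h$. By Lemma \ref{l:local}(ii), $\E\|R\|^2\prec h^{3/2}\le\eta h$. This proves the first bound. The second follows by exchangeability and the Cauchy--Schwarz inequality.

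\medskip\noindent\textbf{Step 4: Proof of (ii).}
Take $i=1$. If $k_1\le-\eta$, then $w(u)=w^-=-k_1$, and so $T=0$.

Let $\eta\le k_1<2\eta$. Then $w(u)-w^-=t(u)$, and $|w(u)|,|w^-|<\eta$. Put $e(u)=\eta+\one(\dist(u,D)\le\eta)$. By \eqref{e:env},
\[
T'(u)=\psi'(u)t(u)+O(e(u)|t(u)|).
\]
Since $\psi'$ is even, \eqref{e:tau} and \eqref{e:Tsup} give, for all $u\ge0$,
\begin{equation}\label{e:Tsym}
T(u)+T(-u)=\int_{2\eta}^{\max(u,2\eta)}\psi'(x)\tau(x)\,dx+O\Bigl(\int_{\mathcal U}e(x)\tau(x)\,dx\Bigr).
\end{equation}

Let $R_j=\E(R\mid\F_0,O_j)-\E(R\mid\F_0)$. By conditional independence, these are projections of $R$ on mutually orthogonal subspaces. Bessel's inequality and exchangeability give $\E\|R_1\|^2\le\E\|R\|^2/n\prec h^{3/2}/n$. On the present event, $d_1=(nJ)^{-1}X_1\psi(\ve_1)+R_1$. So \eqref{e:taumean} becomes
\[
\E(\tau(u)\mid\F_0,X_1)=2\psi(u)q_1+\zeta(u),\qquad\zeta(u)=X_1^\top\{R_1(u)-R_1(-u)\},
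\]
and
\[
\E\Bigl[\one_{1\in I}\int_{\mathcal U}|\zeta|\Bigr]\le C\E[\one_{1\in I}\|X_1\|\|R_1\|]\prec\eta^{1/2}h^{5/4}\le\eta^{3/2}h .
\]
Take conditional expectations in \eqref{e:Tsym}, using $2\psi\psi'=(\psi^2)'$ and $\int_{\mathcal U}e\le C\eta$. The result is
\[
\E(T(u)+T(-u)\mid\F_0,X_1)=\psi^2(u)q_1+O\Bigl(\eta q_1+\int_{\mathcal U}|\zeta|\Bigr).
\]
Integrate against $f$ over $u\ge0$. Since $\E[\one_{1\in I}\,\eta q_1]\le C\eta^2h$, (ii) follows.
\end{proof}

\subsection{Moving the Observations near the Threshold}\label{s:move}
We return to the true law. Fix a bounded deterministic $b\in\R^p$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The event $\mathcal G=\{H(Z)+|b^\top X^\circ|\le\log n\}$ has a negligible complement. For $v=\pm\eta^{1/4}h$ put
\begin{equation}\label{e:move}
k^v=k+v\,\chi(k/\eta)\,b^\top X\,\one_{\mathcal G},\qquad X^v=X^\circ+k^v\omega,
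\end{equation}
and leave $\ve$ unchanged. A superscript $v$ marks quantities computed from the moved sample. Note that $|k^v-k|\le C|v|\log n\le h/2$.

\begin{lemma}\label{l:move}
$\E|F^v-F|\prec\eta^{1/2}nh^2$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The law of the moved sample.}
Given $Z$, write \eqref{e:move} as $k^v=k+v\varphi(k)$. Then $|\varphi^{(j)}|\le C\eta^{-j}\log n$ for $j=0,1,2$. Since $|v|\le\eta^4$, the map is an increasing bijection of $(-2\eta,2\eta)$, and it is the identity elsewhere. The moved sample therefore has the same set $I$ and the same $\sigma$-fields $\F_i$.

The new conditional density satisfies $g^v(k^v\mid Z)=g(k\mid Z)/(1+v\varphi'(k))$. By Assumption \ref{a:index} and the bounds on $\varphi$, we have $g^v=(1+v\varsigma)g$, where $\varsigma=\varsigma(X)$ vanishes outside the strip and
\begin{equation}\label{e:score}
\varsigma=\varsigma_*+O(\log^2n)\one(|k|<2\eta),\qquad
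\varsigma_*=-\eta^{-1}\chi'(k/\eta)\,b^\top X^\circ\,\one_{\mathcal G}.
\end{equation}
For $0\le\theta\le1$, let $\PP_\theta$ be the law with conditional density $(1+\theta v\varsigma)g$. These laws are admissible, and $\PP_1$ is the law of a moved observation. The variables generating $\F_0$ have the same distribution under all of them.

\medskip\noindent\textbf{Step 2: The conditional variance.}
For $\Delta\in\B$, the move changes $k_i+X_i^\top\Delta$ by at most $h$ and $X_i$ by at most $Ch$. So \eqref{e:count} gives $\sup_{\B}\|S^v-S\|\prec nh$. By \eqref{e:ftc}, $Q^v-Q$ has Lipschitz constant $O_\prec(nh)$. The same holds with observation $i$ removed, and Lemma \ref{l:local}(iii) gives $\|\hD^{v,-i}-\hD^{-i}\|\prec h$. These two vectors are independent of $O_i$. Therefore
\[
N_i:=\ell_i^v(\hD^{v,-i})-\ell_i(\hD^{-i})\quad\text{satisfies}\quad
|N_i|\le Ch+C|X_i^\top(\hD^{v,-i}-\hD^{-i})|\prec h .
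\]
By \eqref{e:gain},
\[
F^v-F=(F^{v,-i}-F^{-i})+N_i-T_i^v+T_i ,
\]
and the first bracket does not involve $O_i$. The $i$th martingale difference of $F^v-F$ vanishes when $i\notin I$. Its second moment is thus at most $\E[\one_{i\in I}\,\E(N_i-T_i^v+T_i\mid\F_i)^2]$. Sum over $i$ and apply Lemma \ref{l:gain}(i) to both samples. This gives
\begin{equation}\label{e:var}
\E\var(F^v-F\mid\F_0)\prec n\eta h^2\le(\eta^{1/2}nh^2)^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: The conditional mean.}
Let $\Phi(\theta)=\E_\theta(F\mid\F_0)$. This is a polynomial in $\theta$, and $\E(F^v-F\mid\F_0)=\Phi(1)-\Phi(0)$. Put $\varsigma_\theta=\varsigma/(1+\theta v\varsigma)$. It also satisfies \eqref{e:score}, and it has $\PP_\theta$-mean zero on the strip. Differentiate the product density and subtract $F^{-i}$ in the $i$th term:
\begin{equation}\label{e:deriv}
\Phi'(\theta)=v\sum_i\E_\theta\bigl[\varsigma_\theta(X_i)\{\ell_i(\hD^{-i})-T_i\}\mid\F_0\bigr].
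\end{equation}
We show that each term of the sum has $L^1$ norm $\prec\eta^{1/2}h$.

Put $x_i=X_i^\top\hD^{-i}\prec\sqrt h$. Integrating out $\ve_i$ replaces $\ell_i(\hD^{-i})$ by
\[
\bar\ell_i=-\int_0^{x_i}\one(k_i+t>0)\bar\psi(t)\,dt\prec h .
\]
Together with Lemma \ref{l:gain}(i), this shows that replacing $\varsigma_\theta$ by $\varsigma_*$ costs $\prec\eta h$ in $L^1$.

The function $\varsigma_*$ is bounded by $C\eta^{-1}\log n$ and vanishes outside $\{\eta\le|k|<2\eta\}$. On that set, \eqref{e:psibar} gives $\bar\ell_i=\frac12C_\psi x_i^2\one(k_i>0)+O_\prec(h^2)$. Now apply Lemma \ref{l:gain}(ii), and write $M_\theta$ for $M$ under $\PP_\theta$. Up to an $L^1$ error $\prec\eta^{1/2}h$, the $i$th term of the sum equals
\[
\frac{C_\psi}2\,\E_\theta\Bigl[\varsigma_*(X_i)\one(k_i>0)
\Bigl\{x_i^2-\frac{\sigma_\psi^2}nX_i^\top M_\theta^{-1}X_i\Bigr\}\Bigm|\F_0\Bigr].
\]
Let $G=\E_\theta[\varsigma_*\one(k>0)XX^\top\mid|k|<2\eta]$. Integrating out $X_i$ turns the last display into
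\[
\frac{C_\psi}2\,\one_{i\in I}\,
\E_\theta\Bigl[(\hD^{-i})^\top G\hD^{-i}-\frac{\sigma_\psi^2}n\tr(GM_\theta^{-1})\Bigm|\F_0\Bigr].
\]
By \eqref{e:switch}, $\PP(|k|<2\eta)\|G\|\prec1$. The event $\{i\in I\}$ is independent of $\hD^{-i}$. So by Lemma \ref{l:local}(iv), this expression has $L^1$ norm $\prec h^{5/4}\le\eta h$.

Hence $\E|\Phi'(\theta)|\prec n|v|\eta^{1/2}h\le\eta^{1/2}nh^2$, uniformly in $\theta$. Integrate over $\theta$ and combine with \eqref{e:var}.
\end{proof}

\subsection{Proof of Theorem \ref{t:exp}}\label{s:main}
Now let $\hD$ be any minimiser of $Q$ on $\B$. Put $b=M^{-1}a$, $B_i=b^\top X_i$ and $\chi_i=\chi(k_i/\eta)$. Define
\[
\Psi(\Delta)=\sum_iB_i\{\psi(\ve_i-w_i(\Delta))-\psi(\ve_i-w_i(0))\}.
\]
Unlike $S$, this function is Lipschitz in $\Delta$.

\medskip\noindent\textbf{Step 1: An approximate estimating equation.}
We prove that
\begin{equation}\label{e:ee}
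b^\top S(0)+\Psi(\hD)=\tilde O_P(\eta^{1/4}nh).
\end{equation}
Put $v'=v(1+\omega^\top\hD)/(1+v\,\omega^\top b)$ and $\Delta'=\hD-v'b$, so that $v(1+\omega^\top\Delta')=v'$. By \eqref{e:fitted}, the following hold off a negligible event: $\Delta'\in\B$, every $Z_i$ satisfies $\mathcal G$, and $|X_i^\top\hD|+|v'B_i|<\eta$ for all $i$. On this event,
\[
k_i^v+X_i^{v\top}\Delta'=k_i+X_i^\top\hD-v'(1-\chi_i)B_i .
\]
If $\chi_i=1$, the left side equals $k_i+X_i^\top\hD$. If $\chi_i<1$, then $|k_i|>\eta$ and both quantities have the sign of $k_i$. So no observation crosses its kink. Since $\ve_i-w_i(\Delta)=\ve_i+k_i-(k_i+X_i^\top\Delta)_+$, it follows that
\[
\ve_i-w_i^v(\Delta')=\ve_i-w_i(\hD)+B_i\{v\chi_i+v'(1-\chi_i)\one(k_i>0)\}.
\]

The residual at zero is $\ve_i-w_i(0)=\ve_i+\min(k_i,0)$. It changes by $v\chi_iB_i\one(k_i\le0)$, unless $|k_i|\le C|v|\log n$. The number of such exceptions is binomial, hence $\prec n|v|$, and each contributes an error $O_\prec(|v|)$.

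Write $\hat\psi_i=\psi(\ve_i-w_i(\hD))$ and $\psi_i^0=\psi(\ve_i-w_i(0))$. Since $\psi$ is Lipschitz, Taylor's formula gives
\begin{align*}
Q^v(\Delta')-Q(\hD)={}&v\sum_{k_i>0}B_i\hat\psi_i+v\sum_{k_i\le0}\chi_iB_i(\hat\psi_i-\psi_i^0)\\
&+(v'-v)\sum_{k_i>0}(1-\chi_i)B_i\hat\psi_i+O_\prec(nv^2).
\end{align*}
If $k_i\le0$ and $\chi_i<1$, then $\hat\psi_i=\psi_i^0$. The first two terms therefore add up to $v\{b^\top S(0)+\Psi(\hD)\}$.

For the third term, Lemma \ref{l:local}(ii) gives $\omega^\top\hD\prec n^{-1/2}+h^{3/4}$, so $v'-v\prec|v|h^{3/4}$. With $\psi(\ve_i)$ in place of $\hat\psi_i$, the sum has independent centred terms and is $\prec\sqrt n$. The replacement costs at most $C\sum_i|B_i||X_i^\top\hD|\prec n\sqrt h$. Thus the third term is $\prec n|v|h^{5/4}\le nv^2$.

We have shown that
\[
F^v-F\le v\{b^\top S(0)+\Psi(\hD)\}+O_\prec(nv^2)
\]
for both signs of $v=\pm\eta^{1/4}h$. Divide by $|v|$ and apply Lemma \ref{l:move} to obtain \eqref{e:ee}.

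\medskip\noindent\textbf{Step 2: The fluctuation of $\Psi$.}
Let $\bar\Psi(\Delta)=\E\Psi(\Delta)$ for deterministic $\Delta$. Write $x=X^\top\Delta$ and $B=b^\top X$. A summand of $\Psi$ equals $-B\one(k>0)\psi'(\ve)x$ plus a remainder bounded by $|Bx|\Omega$, where
\[
\Omega=C\min\{1,\ |x|+\one(|k|\le|x|)+\one(\dist(\ve,D)\le|x|)\}.
\]
The inequality $|k|\le|x|$ implies $|k|\le2|X^{\circ\top}\Delta|$, so $\E\Omega\le C\|\Delta\|$.

Take $s=n^\epsilon\sqrt h$ with $\epsilon$ small. Apply Lemma \ref{l:unif}(i) to the remainders divided by $s$, on a net of $\{\|\Delta\|\le s\}$. The remainders are Lipschitz in $\Delta$, so the bound extends to the whole ball. Since $\epsilon$ is arbitrary,
\[
\Psi(\hD)-\bar\Psi(\hD)=-U^\top\hD+\tilde O_P(nh^{5/4}),
\]
where $U$ is the centred sum of the vectors $B_i\one(k_i>0)\psi'(\ve_i)X_i$.

We have $\E\|U\|^2\le Cnp$, so $U^\top(\hD-L)=\tilde O_P(nh^{5/4})$. Now condition on all $(X_i,|\ve_i|)$. This fixes $U$, because $\psi'$ is even. Then $U^\top L$ has conditional mean zero and conditional variance at most $Cn^{-2}\|U\|^2\|\sum_iX_iX_i^\top\|=O_P(p)$. Here and in Step 4 we use the standard fact that the sample second-moment matrix of $n\ge p$ sub-Gaussian vectors is within $O_P(\sqrt{p/n})$ of its mean in operator norm. Since $\sqrt p\le nh^{3/2}$,
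\begin{equation}\label{e:fluct}
\Psi(\hD)=\bar\Psi(\hD)+\tilde O_P(nh^{5/4}).
\end{equation}

\medskip\noindent\textbf{Step 3: The mean of $\Psi$.}
By \eqref{e:psibar},
\begin{align*}
\bar\Psi(\Delta)/n&=\E\Bigl[B\int_0^{x}\one(k+t>0)\bar\psi'(t)\,dt\Bigr]\\
&=-C_\psi\E\bigl[B\{x\one_0+|k+x|\,|\one_\Delta-\one_0|\}\bigr]+O(\|\Delta\|^3).
\end{align*}
The first part is $\E[Bx\one_0]=b^\top M\Delta=a^\top\Delta$.

Given $Z$, the function $|k+x|\,|\one_\Delta-\one_0|$ of $k$ is supported between $0$ and $k_\Delta^*$. Its Lebesgue integral is $(X^{\circ\top}\Delta)^2/\{2(1+\omega^\top\Delta)\}$. Moreover $|B-b^\top X^\circ|\le C|k|$, and Assumption \ref{a:index} gives $|g(k\mid Z)-g(0\mid Z)|\le C(1+H(Z))|k|$ for all $k$. Hence
\[
\bar\Psi(\Delta)/n=-C_\psi\bigl(a^\top\Delta+\tfrac12\Delta^\top G_b\Delta\bigr)+O(\|\Delta\|^3),
\qquad G_b=\E[g(0\mid Z)(b^\top X^\circ)X^\circ X^{\circ\top}],
\]
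with $\|G_b\|\le C$. Combine this with \eqref{e:ee}, \eqref{e:fluct} and Lemma \ref{l:local}(ii) and (iv):
\begin{equation}\label{e:oracle}
a^\top\hD=a^\top L-\frac{\sigma_\psi^2}{2n}\tr(G_bM^{-1})+\tilde O_P(\eta^{1/4}h)
=a^\top L+\frac{a^\top\mu}n+O_P(n^{-\kappa/9}h).
\end{equation}

\medskip\noindent\textbf{Step 4: The first stage.}
Let $e_p$ be the last coordinate vector, and put $\Gamma=I_p-A(\hat\delta-\delta_0)e_p^\top$. Then $\hat X_i^\top\beta=X_i^\top\Gamma\beta$ for every $\beta$, and $\|\Gamma-I_p\|=O_P(\sqrt h)$.

By \eqref{e:uncens}, $\Gamma\hat\beta-\beta_0$ minimises $Q$ over $\{\Gamma\beta-\beta_0:\|\beta\|\le K+1\}$. With probability tending to one, this set contains $\B$ and lies in the ball of radius $2K+2$. By Lemma \ref{l:local}(i), $\Gamma\hat\beta-\beta_0$ is then a minimiser $\hD$ of $Q$ on $\B$. Thus
\[
\hat\beta-\beta_0=\hD+\hat\gamma_2A(\hat\delta-\delta_0),\qquad\hat\gamma_2=\gamma_2+\tilde O_P(\sqrt h).
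\]
Let $\hat\Sigma_Z=n^{-1}\sum_iZ_iZ_i^\top$. Given the $Z_i$, the variable $a^\top A(\hat\Sigma_Z^{-1}-\Sigma_Z^{-1})n^{-1}\sum_iZ_i\vartheta_i$ has mean zero and variance $O_P(h/n)$. Therefore
\[
\hat\gamma_2\,a^\top A(\hat\delta-\delta_0)=\frac{\gamma_2}n\sum_ia^\top A\Sigma_Z^{-1}Z_i\vartheta_i+\tilde O_P(h^{3/2}).
\]
Adding \eqref{e:oracle} proves the theorem.\qed

\subsection{Proofs of Theorems \ref{t:sharp}, \ref{t:jack} and \ref{t:gauss}}\label{s:rest}
\begin{proof}[Proof of Theorem \ref{t:sharp}]
(i) We may take $\|a\|=1$. The eigenvalues of $V$ lie in $[1/C,C]$, and $\E(a^\top\phi_1)^4\le C$. So Lyapunov's theorem applies to the linear term. If $p=O(\sqrt n)$, the remainder in Theorem \ref{t:exp} is $o_P(n^{-1/2})$. Finally, $|a^\top\mu|\le Cp$ by the Cauchy--Schwarz inequality.

(ii) Let $e_1$ be the first coordinate vector. Then $\bar a=Me_1$, so $1/C\le\|\bar a\|\le C$. Since $e_1^\top X^\circ=1$,
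\[
\bar a^\top\mu=-\tfrac12\sigma_\psi^2\,\E[g(0\mid Z)X^{\circ\top}M^{-1}X^\circ]\le-p/C .
\]
If $p/\sqrt n\to\infty$ along a subsequence, the bias dominates the other terms in Theorem \ref{t:exp}, and $t_n(\bar a)\to-\infty$ there. If $p/\sqrt n$ has a finite positive limit along a subsequence, then by (i) a further subsequence has a normal limit with negative mean. Together with (i), this proves (ii).

(iii) Write $k=k^\circ(Z)+(\gamma_1+\gamma_2)\vartheta$. We have
\[
\E k^\circ(Z)^2\le C,\qquad\E\|\tilde X\|^2\ge(p-2)/K\ge p/(3K),\qquad\E\|\tilde X\|^4\le Cp^2 .
\]
By the Chebyshev and Cauchy--Schwarz inequalities, $\E[\|\tilde X\|^2\one(|k^\circ|\le t)]\ge p/(6K)$ for a large constant $t$. On $\{|k^\circ|\le t\}$, continuity and positivity give $g(0\mid Z)\ge1/C$. It remains to note that $\|X^\circ\|\ge\|\tilde X\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:jack}]
Take $\|a\|=1$. Apply Theorem \ref{t:exp} with $\kappa=0.15$ to the full sample and to each half. The linear terms combine to $n^{-1}\sum_ia^\top\phi_i$. The bias terms cancel, because $2\mu/n=\mu/(n/2)$. After multiplication by $\sqrt n$, the remainder is $O_P(n^{0.01-0.15/9})=o_P(1)$.
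\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
Let $g_0$ be the density of $m$ at $c$. Put $P_+=\PP(m>c)$, $m_+=\E(m\mid m>c)$ and $v_+=\var(m\mid m>c)$. By \eqref{e:mu},
\[
x^\top\mu=-\tfrac12\sigma_\psi^2\,g_0\,\E[(X^\top M^{-1}X)(X^\top M^{-1}x)\mid m=c].
\]
The form $X^\top M^{-1}x$ is unchanged by an invertible linear change of regressors. Choose the coordinates $(1,m,\xi)$, where $\xi\sim N(0,I_{p-2})$ is independent of $m$. If $x$ has coordinates $(1,m',\xi')$, so that $m'=x^\top\beta_0$, then
\[
P_+X^\top M^{-1}x=1+(m-m_+)(m'-m_+)/v_++\xi^\top\xi' .
\]
Terms odd in $\xi$ have mean zero. Hence
\[
x^\top\mu=\frac{\sigma_\psi^2g_0}{2P_+^2}\Bigl\{p-1+\frac{(m_+-c)^2}{v_+}\Bigr\}
\Bigl\{\frac{(m_+-c)(x^\top\beta_0-m_+)}{v_+}-1\Bigr\}.
\]
The variance formula for a truncated normal law reads $g_0(m_+-c)/P_+=1-v_+/\var(m)$, and the left side is positive. By Assumption \ref{a:design}, $(\E m,\var m)$ stays in a compact subset of $\R\times(0,\infty)$. So $1/C\le\iota\le C$. Subtracting the values at $x+a$ and $x$ gives $a^\top\mu=p\,\iota\,a^\top\beta_0+O(1)$. Theorem \ref{t:exp} completes the proof.
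\end{proof}

\end{document}
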